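\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\TV}{d_{\rm TV}}
\begin{document}

\title{Tempered generalized Hermite noise with product kernels: polynomial filters and optimal regression rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we study non parametric regression on a fractional Brownian motion. The errors are independent of the regressor, and are the normalized increments of a tempered generalized Hermite process of index $H\in(1/2,1)$. Araya obtained consistency of the Nadaraya--Watson estimator in this model under a hypothesis on the covariance. We remove that hypothesis. Then, for noise of known law whose kernel is a product of $k\ge2$ powers, we show that long memory does not slow estimation. A polynomial filter of the data yields the rate $n^{-\gamma/(2\gamma+1)}$ of independent errors, for every H\"older smoothness $\gamma>0$, at a point where the regressor has positive local time. This exponent is minimax, and for the Hermite kernel so is the exact rate. With product kernels, the Nadaraya--Watson estimator cannot converge faster than $n^{H-1}$, and in the Gaussian case $k=1$ no estimator can.
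\end{abstract}

{\bf AMS Classification Numbers:} 62G08, 60G18, 60G22, 62M10.

{\bf Key Words and Phrases:} Generalized Hermite process; Tempering; Wiener chaos; Long memory; Minimax rate.

\section{Introduction}

Hermite processes are self-similar, have stationary increments and long memory, and are non-Gaussian as soon as their order $k$ exceeds one. Their kernel is a product of $k$ equal powers. Maejima and Tudor \cite{MT} allowed unequal powers in the second chaos, and Bai and Taqqu \cite{BT} studied general homogeneous kernels. Exponential tempering was applied to the Hermite kernel by Sabzikar \cite{Sab} and to general kernels by Araya \cite{Ar}. We write $Z^\lambda$ for the resulting process and $H$ for its scaling index.

The main theorem of \cite{Ar} concerns the model
\begin{equation}\label{model}
Y_i=r(B_{i/n})+\varepsilon_i,\qquad
\varepsilon_i=\frac{Z^\lambda(\frac{i+1}n)-Z^\lambda(\frac in)}{\sqrt{\operatorname{Var}Z^\lambda(\frac1n)}},\qquad 0\le i<n,
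\end{equation}
where $B$ is a fractional Brownian motion of index $H_1\in(0,1)$, independent of $Z^\lambda$. (The model displayed in \cite{Ar} multiplies by the standard deviation, but the computations there divide by it, as we do.) That theorem gives consistency of the Nadaraya--Watson estimator for $\gamma$-H\"older functions $r$. It assumes $|\E\varepsilon_i\varepsilon_j|\le C|i-j|^{l_R}$ with $-1<l_R<0$, and a bandwidth $n^{-\kappa}$ with $\kappa<\min\{H_1/2,-2l_R,H_1\gamma\}$ (we read $-2l_R$, as in its lemmas, for the printed $l_R$). No rate is given, and the covariance hypothesis is left unverified for $k\ge2$.

In this work, we first check that the hypothesis holds, and that any $\kappa\in(0,1)$ gives consistency at a point $x$ where $B$ has positive local time. Our main result, Theorem \ref{main}, determines how fast $r(x)$ can be estimated at such a point. Suppose that the kernel is any product of $k\ge2$ powers and that the law of the noise is known. For all $H\in(1/2,1)$, $H_1\in(0,1)$, $\lambda\ge0$ and $\gamma>0$, we construct an estimator with error
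\[
O_{\PP}\big(n^{-\gamma/(2\gamma+1)}\big),
\]
which is the classical rate for independent errors. No estimator improves the exponent, and for the Hermite kernel none improves the rate. In contrast, the Nadaraya--Watson and local polynomial estimators cannot beat $n^{H-1}$ with any bandwidth, so they lose a power of $n$ whenever $H>(\gamma+1)/(2\gamma+1)$. For Gaussian noise, $k=1$, every estimator suffers this loss.

The mechanism is the following. Over a short window, the remote past of the driving white noise acts as an almost constant shift of some Gaussian fields. This shift moves the local mean of the errors, which causes the long memory. When $k\ge2$ it also changes the law of their differences. We find a polynomial in the differences whose local mean matches that of the errors, and we subtract it. The polynomial is a high power of one linear form, so it is almost unaffected by $r$.

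With respect to earlier work on \eqref{model}, Sued, Torres and Tudor \cite{STT} proved consistency for untempered Hermite noise, and Roa, Slaoui and Torres \cite{RST} treat Gaussian noise at random times. Mixed normal limits in related models are in \cite{BoT,WP}. The slowing effect of long memory on kernel estimators is described in \cite{HH,CM}.

The idea that the fluctuations of non-Gaussian Hermite noise reveal the noise itself is not ours. The quadratic variations of Hermite processes have Rosenblatt limits \cite{TV,CTV}. \v{C}oupek, K\v{r}\'{\i}\v{z} and Maslowski \cite{CKM} used this phenomenon to estimate a drift parameter consistently on a bounded time interval, for equations with Rosenblatt noise. That is the closest work known to us. Extracting a cumulant from a power of a complex linear form goes back to Good \cite{Good}, and Lemma \ref{smooth} follows the principle of \cite{BCG} that convolutions of regular densities have finite Fisher information.

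The sections are arranged as follows. Section 2 fixes the kernels, and Section 3 computes the covariance and moments of the increments. The filter is built in Section 4. Section 5 bounds the effect of a shift on the law of the noise. Section 6 contains the statistical results, and Section 7 lists the tools that we quote.

\section{Preliminaries}

Throughout, $H\in(1/2,1)$ and $\lambda\ge0$. The constants $C,c>0$ do not depend on $n$. We write $|\cdot|_1,|\cdot|_2$ for norms of vectors, $\|\cdot\|_q$ for $L^q$ norms, and $I_k$ for the multiple integral with respect to a white noise $W$ on $\R$.

\subsection{Generalized kernels}

\begin{definition}
A generalized Hermite kernel is a symmetric function $g$ on $\R_+^k$, not almost everywhere zero, such that
\begin{itemize}
\item[(H1)] $g(t{\bf x})=t^{H-1-k/2}g({\bf x})$ for all $t>0$;
\item[(H2)] $\int_{\R^k_+}|g({\bf x})g({\bf 1}+{\bf x})|\,d{\bf x}<\infty$.
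\end{itemize}
\end{definition}

These are the conditions of \cite{BT}. In \cite{Ar}, (H2) has an exponential weight that depends on a time lag. The proofs there need a bound uniform in the lag, which is (H2) as stated here. The tempered process is
\[
Z^\lambda(t)=I_k\Big({\bf x}\mapsto\int_0^tg(s{\bf 1}-{\bf x})\,e^{-\lambda\sum_l(s-x_l)}1_{\{s{\bf 1}>{\bf x}\}}\,ds\Big).
\]
It has stationary increments, and $Z^\lambda(\cdot/n)$ has the law of $n^{-H}Z^{\lambda/n}$ \cite[Lemma 1]{Ar}. So we may take
\[
\varepsilon_i=\zeta_i/\sigma_n,\qquad \zeta_i=Z^\mu(i+1)-Z^\mu(i),\qquad \sigma_n=\|\zeta_0\|_2,\qquad\mu=\lambda/n .
\]

\subsection{Product kernels}

\begin{definition}
A product kernel is the symmetrization of $\prod_{l=1}^kx_l^{-1/2-\delta_l}$, where $\delta_l>0$ and $\delta_1+\dots+\delta_k=1-H$. The Hermite kernel is the case of equal $\delta_l$.
\end{definition}

Let $\mathcal D$ be the set of distinct values of the $\delta_l$, which we call \emph{types}. For $u=(u_a)_{a\in\mathcal D}$ put $P(u)=u_{\delta_1}\cdots u_{\delta_k}$. For $a\in\mathcal D$ and a bounded, compactly supported, complex function $f$, define
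\[
e^a_s(y)=(s-y)_+^{-1/2-a}e^{-\mu(s-y)},\qquad
J(f)=I_k\Big(\int f(s)\,e_s^{\delta_1}\otimes\dots\otimes e_s^{\delta_k}\,ds\Big).
\]
Thus $\zeta_i=J(1_{[i,i+1)})$. We also put $\rho^\mu_{ab}(s)=\int e^a_se^b_0$. Then $\rho^\mu_{ab}(-s)=\rho^\mu_{ba}(s)$, and for $s>0$
\begin{equation}\label{rho}
\rho^\mu_{ab}(s)=\int_0^\infty(s+y)^{-1/2-a}y^{-1/2-b}e^{-\mu(s+2y)}dy,\qquad \rho^0_{ab}(s)=c_{ab}\,s^{-a-b},
\end{equation}
with $0<c_{ab}<\infty$. In particular, product kernels satisfy (H2).

\section{The increments: covariance and moments}

\begin{prop}\label{cov}
For every generalized Hermite kernel, $\sigma_n$ has a positive limit and
$|\E\varepsilon_i\varepsilon_j|\le C(1+|i-j|)^{2H-2}$.
\end{prop}
\begin{proof}
The isometry and the substitution ${\bf x}=(s\wedge t){\bf 1}-|s-t|{\bf y}$ give
\[
\E\zeta_i\zeta_j=k!\int_i^{i+1}\!\!\int_j^{j+1}|s-t|^{2H-2}\Psi(\mu|s-t|)\,ds\,dt,
\]
where $\Psi(v)=\int g({\bf y})g({\bf 1}+{\bf y})e^{-v(k+2\sum y_l)}d{\bf y}$. By (H2), $\Psi$ is bounded and continuous on $[0,\infty)$. It remains to see that $\Psi(0)>0$. The variance of $Z^0(t)$ is a positive multiple of $\Psi(0)t^{2H}$. If it were zero, the kernel of $Z^0(t)$ would vanish almost everywhere for all rational $t$. Differentiating in $t$, we would get $g=0$ almost everywhere.
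\end{proof}

From here to the end of Section 5, the kernel is a product kernel. Define the symmetric matrix
\[
\tau_{ab}=\int_0^\infty y^{-1-a-b}(1-e^{-2\mu y})\,dy=O(\mu^{a+b}).
\]

\begin{lemma}\label{lrho}
On $(0,\infty)$, $\rho^\mu_{ab}$ is positive, decreasing and convex. Uniformly in $\mu\ge0$ and $s>0$,
\[
\rho^\mu_{ab}(s)\le Cs^{-a-b},\quad |(\rho^\mu_{ab})'(s)|\le Cs^{-1-a-b},\quad
|\rho^\mu_{ab}(s)-\rho^0_{ab}(s)+\tau_{ab}|\le C\mu s^{1-a-b}.
\]
\end{lemma}
\begin{proof}
The function $x^{-1/2-a}e^{-\mu x}$ is positive, decreasing and convex, and its derivative is at most $2x^{-3/2-a}$ in modulus. By \eqref{rho}, this proves all but the last bound. For that one, note that
$0\le(e^{\mu s}-1)\rho^\mu_{ab}(s)\le\mu s\rho^0_{ab}(s)$, and that
\[
\tau_{ab}-\rho^0_{ab}(s)+e^{\mu s}\rho^\mu_{ab}(s)=\int_0^\infty\big[y^{-1/2-a}-(s+y)^{-1/2-a}\big]y^{-1/2-b}(1-e^{-2\mu y})\,dy .
\]
Since $1-e^{-2\mu y}\le2\mu y$, this integral lies between $0$ and $C\mu s^{1-a-b}$.
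\end{proof}

We now introduce a notation for moments. Let $\rho$ be a matrix function with $\rho_{ab}(-s)=\rho_{ba}(s)$, and let $Q$ be a polynomial whose monomials divide $P$. Set
\begin{align}
G_j^{Q,\rho}(s;u)&=\Big[\exp\Big(\sum_{1\le v<w\le j}\ \sum_{a,b}\rho_{ab}(s_v-s_w)\,\partial_{v,a}\partial_{w,b}\Big)\prod_{v=1}^jQ(u^{(v)})\Big]_{u^{(1)}=\dots=u^{(j)}=u},\label{G}\\
\M_j^{Q,\rho}(f;u)&=\int_{\R^j}f(s_1)\cdots f(s_j)\,G_j^{Q,\rho}(s;u)\,ds,\nonumber
\end{align}
where $\partial_{v,a}=\partial/\partial u^{(v)}_a$. The function $G_j^{Q,\rho}$ is symmetric in $s$. We write $\M_j=\M_j^{P,\rho^\mu}$ and $\M_0=1$.

Expanding the exponential gives a finite sum over \emph{admissible graphs}. These are loopless multigraphs on $\{1,\dots,j\}$ in which every half-edge has a type, and the multi-index $\nu_v$ counting the types at each vertex $v$ satisfies $u^{\nu_v}\mid P$. A graph contributes a factor $\rho_{ab}(s_v-s_w)$ for each edge and a factor $\partial^{\nu_v}Q(u)$ for each vertex, divided by the factorials of the multiplicities of identical edges.

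The \emph{array} $\alpha$ of a graph is defined by letting $\alpha_{vw}$ be the sum of the types of all half-edges on edges between $v$ and $w$. Thus $0\le\alpha_{vw}\le2-2H<1$. The function
\[
m_\alpha(s)=\prod_{v<w}|s_v-s_w|^{-\alpha_{vw}}
\]
is locally integrable. Indeed, a half-edge of type $a$ at $v$ contributes at most the power $-a$ of the distance from $s_v$ to the nearest other point, and the types at $v$ add up to at most $1-H$. So, on bounded sets, $m_\alpha$ is at most a constant times the product of the gaps between consecutive points, each raised to the power $2H-2>-1$. By Lemma \ref{lrho}, all the integrals below converge absolutely.

The diagram formula (A1) of Section 7 now reads
\begin{equation}\label{diag}
\E\prod_{v=1}^jJ(f_v)=\int\prod_{v=1}^jf_v(s_v)\,G^{P,\rho^\mu}_j(s;0)\,ds .
\end{equation}
The next lemma transfers the tempering from the covariance to the polynomial. Put $\Delta_\tau=\frac12\sum_{a,b}\tau_{ab}\partial_a\partial_b$. From now on,
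\begin{equation}\label{Q}
Q=Q_n=e^{\Delta_\tau}P .
\end{equation}
The monomials of $Q$ divide $P$, its coefficients are bounded in $n$, and $Q-P$ has degree at most $k-2$.

\begin{lemma}\label{temper}
For fixed $f$ and $j$, the coefficients of $\M_j(f;\cdot)-e^{-\Delta_\tau}\M_j^{Q,\rho^0}(f;\cdot)$ are $O(1/n)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lrho}, replacing $\rho^\mu$ by $\rho^0-\tau$ changes the integral attached to each graph by $O(\mu)$. Write $\tau(\partial_v,\partial_w)=\sum_{a,b}\tau_{ab}\partial_{v,a}\partial_{w,b}$. Then
\[
-\sum_{v<w}\tau(\partial_v,\partial_w)=-\tfrac12\tau\Big(\sum_v\partial_v,\sum_v\partial_v\Big)+\tfrac12\sum_v\tau(\partial_v,\partial_v).
\]
In \eqref{G}, the last sum turns each $P$ into $Q$. On the diagonal, $\sum_v\partial_v$ becomes the gradient in $u$. Hence $G_j^{P,\rho^0-\tau}=e^{-\Delta_\tau}G_j^{Q,\rho^0}$.
\end{proof}

The following criterion detects the absence of long memory.

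\begin{lemma}\label{short}
Fix finitely many bounded functions $f_l$ supported in $[0,m]$, $m\ge1$, and integers $j_l\ge0$. Let $\Xi_i=\sum_ly_lJ(f_l(\cdot-i))^{j_l}$, where the numbers $y_l$ are bounded in $n$. Suppose that the coefficients of $\M=\sum_ly_l\M_{j_l}(f_l;\cdot)$ are $O(1/n)$. Then
\[
\Big\|\sum_{i=0}^{n-1}w_i\Xi_i\Big\|_2\le C|w|_2\qquad\text{for all }w\in\mathbb C^n .
\]
\end{lemma}
\begin{proof}
The sequence $(\Xi_i)$ is stationary with bounded second moment. For $t\ge2m$, expand $\E\Xi_0\overline{\Xi_t}$ by \eqref{diag}. An edge between a point of $[0,m]$ and a point of $[t,t+m]$ carries a factor $\rho^\mu_{ab}(-t)+O(t^{-1-2\delta})$, where $\delta=\min\mathcal D$. If every such factor is replaced by $\rho^\mu_{ab}(-t)$, the integrals over the two windows separate in \eqref{G}. Therefore
\[
\E\Xi_0\overline{\Xi_t}=\Big[\exp\Big(\sum_{a,b}\rho^\mu_{ab}(-t)\,\partial_{u_a}\partial_{u'_b}\Big)\M(u)\overline{\M}(u')\Big]_{u=u'=0}+O(t^{-1-2\delta}),
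\]
where $\overline\M$ has the conjugate coefficients. The bracket is $O(n^{-2})$. So the matrix $(\E\Xi_i\overline{\Xi_j})_{i,j<n}$ has bounded absolute row sums, and hence bounded operator norm.
\end{proof}

\section{The increments: polynomial filters}

In this part $k\ge2$. Let $\mathcal A_j$ be the finite set of arrays of \emph{connected} admissible graphs on $j$ vertices. For $\alpha\in\mathcal A_j$ put
\[
A_\alpha(f)=\int_{s_1>\dots>s_j}f(s_1)\cdots f(s_j)\,m_\alpha(s)\,ds .
\]
The set $\mathcal A_1$ contains only the empty array, for which $A_\alpha(f)=\int f$. By a \emph{step function} we mean a finite complex combination of the functions $1_{[l,l+1)}$, $l\in\mathbb Z$. We first show that these integrals can be prescribed freely.

\begin{lemma}\label{interp}
For any $p\ge1$ and any complex numbers $y_\alpha$, $\alpha\in\mathcal A_1\cup\dots\cup\mathcal A_p$, there is a step function $f$ with $A_\alpha(f)=y_\alpha$ for all these $\alpha$.
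\end{lemma}
\begin{proof}
\emph{Step 1: the $m_\alpha$, $\alpha\in\mathcal A_j$, are linearly independent on $\{s_1>\dots>s_j\}$.} Take $s^0,s^1$ in this set such that the ratios $t_{vw}=(s^0_v-s^0_w)/(s^1_v-s^1_w)$, $v<w$, are distinct. This holds for a generic choice. On the half-line $s^0+ts^1$, $t>0$, the function $m_\alpha$ is a nonzero multiple of $\prod_{v<w}(t+t_{vw})^{-\alpha_{vw}}$. Analytic continuation around $-t_{vw}$ multiplies it by $e^{-2\pi\mathrm i\alpha_{vw}}$. Since $0\le\alpha_{vw}<1$, distinct arrays have distinct systems of multipliers. A shortest nontrivial linear relation could then be shortened by continuing it and subtracting a multiple of the original. So there is no such relation.

\emph{Step 2: the $A_\alpha$, $\alpha\in\mathcal A_j$, are linearly independent on step functions.} Suppose that $\sum b_\alpha A_\alpha$ vanishes on step functions. We have $A_\alpha(f(\cdot/t))=t^{j-|\alpha|}A_\alpha(f)$, where $|\alpha|=\sum_{v<w}\alpha_{vw}$. Letting $t$ run over the positive integers, we may assume that all $|\alpha|$ are equal. The relation then extends to step functions with rational breakpoints. Apply it to $\sum_vz_v1_{E_v}$, where $E_1>\dots>E_j$ are disjoint rational intervals. The coefficient of $z_1\cdots z_j$ gives $\int_{E_1\times\dots\times E_j}\sum b_\alpha m_\alpha=0$. Shrinking the intervals and using Step 1, we get $b_\alpha=0$.

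\emph{Step 3: distant copies.} By Step 2, there are step functions $f_1,\dots,f_T$ such that, for every $j\le p$, the vectors $(A_\alpha(f_t))_{\alpha\in\mathcal A_j}$, $t\le T$, span $\mathbb C^{\mathcal A_j}$. For an integer $D$ and $z\in\mathbb C^{T\times2p}$ put
\[
f_{z,D}=\sum_{t=1}^T\sum_{l=1}^{2p}z_{tl}\,f_t\big(\cdot-(2pt+l)D\big),\qquad\Phi_D(z)=\big(A_\alpha(f_{z,D})\big)_\alpha .
\]
The map $\Phi_D$ is polynomial of degree at most $p$. Consider a term in which $s_1,\dots,s_j$ do not all lie in the same copy. By connectedness, some pair with $\alpha_{vw}>0$ lies in two different copies. The factors between different copies are at most $1$ for large $D$, this one tends to zero, and the other factors have a bounded integral. So, as $D\to\infty$, the coefficients of $\Phi_D$ converge to those of
\[
\Phi_\infty(z)_\alpha=\sum_{t=1}^TA_\alpha(f_t)\sum_{l=1}^{2p}z_{tl}^{\,j},\qquad\alpha\in\mathcal A_j .
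\]

This is a surjective linear function of the power sums $\sum_lz_{tl}^j$, $t\le T$, $j\le p$. Take $z_{tl}=l$ for $l\le p$. By Newton's identities, the other $p$ complex numbers can be chosen to give the power sums any prescribed values. The Jacobian $(jl^{j-1})_{j,l\le p}$ with respect to the first $p$ variables is invertible. Hence there is a point $z^*$ at which $\Phi_\infty(z^*)=y$ and the differential of $\Phi_\infty$ is onto. The implicit function theorem, with the coefficients as parameters, gives a solution of $\Phi_D(z)=y$ for all large $D$.
\end{proof}

For $\alpha\in\mathcal A_j$, the graphs with array $\alpha$ contribute to $G_j^{Q,\rho^0}$, on $\{s_1>\dots>s_j\}$, a term $Q_\alpha(u)m_\alpha(s)$, where $Q_\alpha$ is a polynomial. The next lemma identifies some of these polynomials. It is here that $k\ge2$ matters.

\begin{lemma}\label{gadget}
Let $p=1+2kt$ for an integer $t\ge k$. For each multi-index $\nu\ne0$ with $u^\nu\mid P$ there is $\alpha(\nu)\in\mathcal A_p$ such that
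\[
Q_{\alpha(\nu)}(u)=b_\nu\,u^\nu\,\partial^\nu Q(u),\qquad b_\nu>0 .
\]
The arrays $\alpha(\nu)$ are distinct, and neither they nor the $b_\nu$ depend on $\tau$.
\end{lemma}
\begin{proof}
Colour the edges of the complete bipartite graph $K_{k,k}$ with $1,\dots,k$, so that each vertex meets each colour once. Give the exponent $2\delta_l$ to the edges of colour $l$. A \emph{block of type $a$} is this graph with one edge of exponent $2a$ deleted. The two ends of the deleted edge are its first and second \emph{ports}. A block is connected because $k\ge2$.

A \emph{chain of type $a$} is a sequence of blocks of type $a$, in which the second port of each block is joined to the first port of the next with exponent $2a$. The last second port is its \emph{free end}. Take a root vertex and, for each $a$, attach to it $\nu_a$ chains of type $a$, by joining their initial ports to the root with exponent $2a$. Use $t$ blocks in total, which is possible since $|\nu|\le k\le t$. Number the $p$ vertices with the root first, and give exponent $0$ to all other pairs. This defines $\alpha(\nu)$. Giving type $a$ to both halves of each edge of exponent $2a$ produces a connected admissible graph with this array. The exponents at the root determine $\nu$.

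Now take any admissible graph with array $\alpha(\nu)$. Each vertex other than the root and the free ends has $k$ neighbours and at most $k$ half-edges. So it has exactly one edge to each neighbour. Every adjacent pair contains such a vertex, hence there are no multiple edges.

Consider a block of type $a$. Each port has $k-1$ half-edges inside the block, and their types exhaust $\delta_1,\dots,\delta_k$ except for one. Call the two missing types $a'$ and $a''$. An inner edge $e$ with exponent $\alpha_e$ and types $x_e,y_e$ satisfies $x_e+y_e=\alpha_e$, and so $x_e^2+y_e^2\ge\alpha_e^2/2$. Summing over the inner edges,
\[
2k\sum_l\delta_l-a'-a''=2k\sum_l\delta_l-2a,\qquad
2k\sum_l\delta_l^2-a'^2-a''^2\ge2k\sum_l\delta_l^2-2a^2 .
\]
These two relations force $a'=a''=a$. Consequently the edge joining a chain of type $a$ to the root has type $a$ at both ends, and the free end of that chain lacks exactly one half-edge, of type $a$.

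The root thus contributes $\partial^\nu Q$. Derivatives of $Q$ of order at least $k-1$ equal those of $P$. So a free end of type $a$ contributes a positive multiple of $u_a$, and every other vertex a positive constant, all independent of $\tau$. The edge constants $c_{ab}$ are positive, and the claim follows.
\end{proof}

\begin{prop}\label{filter}
Let $g$ be a product kernel of order $k\ge2$, and let $p=1+2kt$ with an integer $t\ge k$. There are $m\ge1$ and $c_0,\dots,c_{m-1}\in\mathbb C$, depending only on $p$ and $\delta_1,\dots,\delta_k$, with the following property. Let $Y_i=\theta_i+\varepsilon_i$, where the $\theta_i$ are deterministic and $|\theta_{i+1}-\theta_i|\le\Delta\le1$. Define
\begin{equation}\label{tilde}
\widetilde Y_i=Y_i-\frac1{\sigma_n}\Big\{\operatorname{Re}\Big[\Big(\sigma_n\sum_{l=0}^{m-1}c_lY_{i+l}\Big)^p\Big]+Q_n(0)\Big\},\qquad0\le i\le n-m .
\end{equation}
Then, for all real weights $w$, with $C$ independent of $\theta$, $\Delta$ and $w$,
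\[
\Big\|\sum_iw_i(\widetilde Y_i-\theta_i)\Big\|_2\le C\big(|w|_2+\Delta^p|w|_1\big).
\]
\end{prop}
\begin{proof}
By Lemma \ref{interp}, choose a step function $f$ with
\[
A_{\alpha(\nu)}(f)=\frac{(-1)^{|\nu|+1}}{p!\,\nu!\,b_\nu}
\]
for every $\nu$ of Lemma \ref{gadget}, and $A_\alpha(f)=0$ for all other $\alpha\in\mathcal A_1\cup\dots\cup\mathcal A_p$. After a translation, $f=\sum_{l=0}^{m-1}c_l1_{[l,l+1)}$. Note that $\sum c_l=\int f=0$.

The connected graphs on $j$ vertices contribute $j!\sum_{\alpha\in\mathcal A_j}Q_\alpha A_\alpha(f)$ to $\M_j^{Q,\rho^0}(f;\cdot)$. This is zero for $j<p$. The sum over all graphs factorizes over connected components. Hence $\M_j^{Q,\rho^0}(f;\cdot)=0$ for $1\le j<p$, and
\[
\M_p^{Q,\rho^0}(f;u)=\sum_{\nu\ne0}\frac{(-1)^{|\nu|+1}}{\nu!}u^\nu\partial^\nu Q(u)=Q(u)-Q(0),
\]
by Taylor's formula for $Q(0)$ around $u$. Lemma \ref{temper} and \eqref{Q} give, coefficientwise,
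\[
\M_j(f;\cdot)=O(1/n)\quad(1\le j<p),\qquad\M_p(f;\cdot)=P-Q(0)+O(1/n).
\]
Also $\M_1(1_{[0,1)};\cdot)=P$. Put $S_i=J(f(\cdot-i))=\sum_lc_l\zeta_{i+l}$. Lemma \ref{short} then applies to each of the sequences $S_i^j$, $1\le j<p$, and to $\zeta_i-S_i^p-Q(0)$.

Finally, let $\beta_i=\sigma_n\sum_lc_l\theta_{i+l}$. Since $\sum c_l=0$, we have $|\beta_i|\le C\Delta$. The binomial formula gives
\[
\sigma_n(\widetilde Y_i-\theta_i)=\operatorname{Re}\Big[\big(\zeta_i-S_i^p-Q(0)\big)-\sum_{j=1}^{p-1}\binom pj\beta_i^{p-j}S_i^j-\beta_i^p\Big].
\]
Apply Lemma \ref{short} with the weights $w_i$ and $w_i\beta_i^{p-j}$, and bound the last term directly.
\end{proof}

\section{The increments: behavior under shifts}

Here we show that a shift of small Euclidean norm is hard to detect, as it is for independent errors. Let $k\ge2$ and $N=5k+1$. We write $d_{\rm H}^2=\int(\sqrt{q_1}-\sqrt{q_2})^2$ for the squared Hellinger distance between two densities. It is subadditive over products, and $\TV\le d_{\rm H}$.

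\begin{lemma}\label{smooth}
Let $U=\sum_{l=1}^NP_l(\xi_l)$, where the $\xi_l$ are independent standard normal variables and the $P_l$ are real polynomials of degree $k$ with leading coefficients of modulus at least $\epsilon$. Then, for $v\in\R$,
\[
d_{\rm H}^2(U,U+v)\le C_k\big(1+\epsilon^{-1}\sqrt{\operatorname{Var}U}\big)\,\epsilon^{-2}v^2 .
\]
\end{lemma}
\begin{proof}
We may assume that $\epsilon=1$ and that each $P_l(\xi_l)$ is centered. Put $\varsigma=1+\sqrt{\operatorname{Var}U}$. The characteristic function $\varphi$ of $U$ is a product of $5k+1$ factors. By (A3) and the product rule,
\[
|\varphi(t)|+|\varphi'(t)|\le C\varsigma(1+|t|)^{-5}.
\]
So $U$ has a $C^3$ density $q$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|q^{(j)}\|_1\le C\big(\|t^j\varphi\|_2+\|(t^j\varphi)'\|_2\big)\le C\varsigma,\qquad j=2,3 .
\]
Let $q^*(y)=\sup_{|z-y|\le1}|q''(z)|$. Then $\int q^*\le\|q''\|_1+2\|q'''\|_1\le C\varsigma$.

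Since $q\ge0$, Taylor's formula gives $|q'|\le q/t+tq^*/2$ for $0<t\le1$. Taking $t^2=q/(q+q^*)$, we get $q'^2\le\frac94q(q+q^*)$ on $\{q>0\}$. Hence
\[
d_{\rm H}^2(U,U+v)\le\frac{v^2}4\int_{\{q>0\}}\frac{q'^2}q\le C\varsigma v^2.\qedhere
\]
\end{proof}

We use the lemma through the following construction. Let $\chi_{il}\in L^2\cap L^\infty$, $0\le i<n$, $1\le l\le N$, be real functions such that the map $V:t\mapsto\sum t_{il}\chi_{il}$ has norm at most one from $\R^{nN}$ to $L^2(\R)$. Take a white noise $W'$ and independent standard normal variables $\xi_{il}$, independent of $W'$. Then
\[
W(f)=W'\big((I-VV^*)^{1/2}f\big)+\sum_{i,l}\xi_{il}\langle\chi_{il},f\rangle
\]
is a white noise, and we use it to define the $\zeta_i$.

Each $\zeta_i$ is a polynomial of degree at most $k$ in $\xi$, with $W'$-measurable coefficients. The derivative $\partial_{jl}=\partial/\partial\xi_{jl}$ is the Malliavin derivative in the direction $\chi_{jl}$. It replaces one factor $e^a_s$ of the kernel by $\phi^a_{jl}(s)=\langle e_s^a,\chi_{jl}\rangle$, and sums over the factors. So the coefficient of $\xi_{il}^k$ in $\zeta_i$ is the deterministic number
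\[
\Lambda_{il}=\int_i^{i+1}\phi_{il}^{\delta_1}(s)\cdots\phi_{il}^{\delta_k}(s)\,ds,
\]
and the isometry with Lemma \ref{lrho} gives
\begin{equation}\label{der}
\|\partial_{jl}\zeta_i\|_2\le C\max_a\sup_{[i,i+1]}|\phi^a_{jl}|,\qquad
\|\partial_{il}\partial_{il'}\zeta_i\|_2\le C\max_{a,b}\sup_{[i,i+1]}|\phi^a_{il}\phi^b_{il'}| .
\end{equation}

Expand $\zeta_i$ in products of Hermite polynomials of the variables $\xi$. Let $\zeta_i^\circ$ be the sum of the term free of $\xi$ and of the terms that involve only one variable, this variable being one of $\xi_{i1},\dots,\xi_{iN}$. By orthogonality, $\|\zeta^\circ_i\|_2\le\sigma_n$ and
\begin{equation}\label{rem}
\|\zeta_i-\zeta_i^\circ\|_2^2\le\sum_{j\ne i}\sum_l\|\partial_{jl}\zeta_i\|_2^2+\sum_{l\ne l'}\|\partial_{il}\partial_{il'}\zeta_i\|_2^2 .
\end{equation}
Given $W'$, the $\zeta_i^\circ$ are independent and have the form required in Lemma \ref{smooth}. Suppose that $|\Lambda_{il}|\ge\epsilon$ for all $i,l$, with $\epsilon\le1$. Summing the conditional Hellinger bounds and averaging over $W'$, we obtain
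\begin{equation}\label{circ}
\TV(\zeta^\circ,\zeta^\circ+v)\le C\epsilon^{-3/2}|v|_2,\qquad v\in\R^n .
\end{equation}

\subsection{Hermite kernel}

\begin{prop}\label{shift1}
For the Hermite kernel of order $k\ge2$, we have $\TV(\varepsilon,\varepsilon+v)\le C|v|_2$ for all $v\in\R^n$.
\end{prop}
\begin{proof}
There is a single type $a$; put $d=1/2-a$. Take a nonzero smooth function $\phi\ge0$ with compact support in $(0,1/N)$. Define $\chi$ by its Fourier transform,
\[
\widehat\chi(\omega)=\Gamma(d)^{-1}(\mu+\mathrm i\omega)^d\,\widehat\phi(\omega).
\]
Then $\chi$ is real and belongs to $L^2\cap L^\infty$. For $\mu>0$, the function $x_+^{d-1}e^{-\mu x}$ has Fourier transform $\Gamma(d)(\mu+\mathrm i\omega)^{-d}$, so $\langle e^a_s,\chi\rangle=\phi(s)$. This identity extends to $\mu=0$, since as $\mu\to0$ the functions $e^a_s$ converge in $L^1+L^2$ and $\chi$ converges in $L^\infty\cap L^2$.

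Let $\chi_{il}$ be the translate of $\chi$ by $i+(l-1)/N$. The $\phi^a_{il}$ are the corresponding translates of $\phi$, and have disjoint supports. Since $|\mu+\mathrm i\omega|^{2d}\le C(1+\omega^2)$,
\[
\|Vt\|_2^2\le C\big(\|\phi\|_2^2+\|\phi'\|_2^2\big)|t|_2^2 .
\]
We multiply $\phi$ by a small constant, independent of $n$, so that $\|V\|\le1$. By \eqref{der} and \eqref{rem}, $\zeta=\zeta^\circ$. Also $\Lambda_{il}=\int\phi^k>0$. The result follows from \eqref{circ} and Proposition \ref{cov}.
\end{proof}

\subsection{Product kernels}

With unequal exponents, we make the functions $\phi^a_{il}$ only approximately disjoint.

\begin{prop}\label{shift2}
For every product kernel of order $k\ge2$ and every $\eta>0$,
\[
\TV(\varepsilon,\varepsilon+v)\le Cn^{\eta}|v|_2+o(1),\qquad\text{uniformly in }v\in\R^n .
\]
\end{prop}
\begin{proof}
Put $T=n^{\eta/2}$ and fix an integer $A$ with $\eta(A-1)>2(k+1)$. For a function $\chi$ on $[0,\infty)$ let
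\[
\Lambda(\chi)=\int_0^\infty\prod_{l=1}^k\Big(\int(s-y)_+^{-1/2-\delta_l}\chi(y)\,dy\Big)ds .
\]

\emph{Step 1: a bump with vanishing moments.} Choose bounded functions $\psi_0,\dots,\psi_{A-1}$ supported in $[1,2]$ with $\int y^i\psi_j(y)\,dy=1_{\{i=j\}}$ for $0\le i,j<A$. For $R\ge1$, the function
\[
\chi=1_{[0,1]}-\sum_{j<A}\frac{R^{-1-j}}{j+1}\,\psi_j(\cdot/R)
\]
has vanishing moments of orders $0,\dots,A-1$. The subtracted term is $O(1/R)$ and is supported in $[R,2R]$. So the integrand of $\Lambda(\chi)$ agrees with that of $\Lambda(1_{[0,1]})$ for $s<R$, and it is bounded by $C(1+s)^{-k/2-(1-H)}$ uniformly in $R$. Since $k\ge2$, dominated convergence gives $\Lambda(\chi)\to\Lambda(1_{[0,1]})>0$. Fix $R$ with $\Lambda(\chi)>0$, and normalize $\chi$ in $L^2$.

\emph{Step 2: the approximation.} Set $y_{il}=i+l/(N+1)$ and $\chi_{il}(y)=T^{1/2}\chi(T(y-y_{il}))$. For large $n$ these functions are orthonormal, and
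\[
\phi^a_{il}(y_{il}+s/T)=T^a\int(s-y)_+^{-1/2-a}e^{-(\mu/T)(s-y)}\chi(y)\,dy .
\]
The $A$-th derivative of $x^{-1/2-a}e^{-\mu'x}$ is $O(x^{-1/2-a-A})$, uniformly in $\mu'\ge0$. So Taylor's formula and the vanishing moments give
\[
|\phi^a_{il}(s)|\le CT^a\big(1+T(s-y_{il})\big)^{-1/2-a-A}\,1_{\{s>y_{il}\}} .
\]
By dominated convergence, $\Lambda_{il}=T^{-H}(\Lambda(\chi)+o(1))$ uniformly in $i,l$. We may thus take $\epsilon=c/T$ in \eqref{circ}. The same bound shows that the suprema in \eqref{der} are $O(T^{-A})$ for $j<i$ and for $l\ne l'$, and are zero for $j>i$. By \eqref{rem},
\[
\|\zeta_i-\zeta_i^\circ\|_2\le CnT^{-A}.
\]

\emph{Step 3: total variation.} Let $\mathcal F_i$ be generated by $W'$ and the $\xi_{jl}$ with $j<i$. Then $\zeta_0,\dots,\zeta_{i-1}$ are $\mathcal F_i$-measurable. Given $\mathcal F_i$, both $\zeta_i$ and $\zeta^\circ_i$ are polynomials of degree $k$ in $\xi_{i1},\dots,\xi_{iN}$. The conditional law of $\zeta^\circ_i$ depends only on $W'$, and has variance at least $\epsilon^2$. By (A4) and Jensen's inequality, the expected total variation distance between the two conditional laws is at most $C(nT^{1-A})^{1/k}$.

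This also bounds the distance between the vectors
\[
(\zeta_0,\dots,\zeta_{i-1},\zeta_i,\zeta^\circ_{i+1},\dots)\quad\text{and}\quad(\zeta_0,\dots,\zeta_{i-1},\zeta^\circ_i,\zeta^\circ_{i+1},\dots),
\]
because, given $\mathcal F_i$, the coordinates after the $i$-th are independent of the $i$-th. Summing over $i$, we get $\TV(\zeta,\zeta^\circ)\le Cn(nT^{1-A})^{1/k}\to0$. Together with \eqref{circ}, this proves the claim.
\end{proof}

\section{An application: non parametric estimation}

We return to \eqref{model} and fix $x\in\R$. Let $L(x)$ be the local time of $B$ at $x$ on $[0,1]$, that is, the $L^2$ limit of $L_h=(2h)^{-1}\int_0^11_{\{|B_t-x|\le h\}}dt$ as $h\to0$. Its mean is positive, so we can define
\[
\PP_x=\PP(\,\cdot\mid L(x)>0).
\]
Some restriction of this kind is necessary, also in the theorem of \cite{Ar}. For $x\ne0$, the path stays away from $x$ with positive probability, and the data then cannot determine $r(x)$. Under $\PP_x$ the noise keeps its law and remains independent of $B$.

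For $\gamma,M>0$ and $\ell=\lceil\gamma\rceil-1$, let $\Sigma(\gamma,M)$ be the class of $r\in C^\ell(\R)$ such that $|r^{(j)}|\le M$ for $1\le j\le\ell$ and $|r^{(\ell)}(y)-r^{(\ell)}(z)|\le M|y-z|^{\gamma-\ell}$. An estimator is any measurable function of $B$ and $(Y_i)$. For a bandwidth $h=h_n$ we write $X_i=(B_{i/n}-x)/h$.

The first lemma is of a standard type, see \cite{WP}. We include its proof.

\begin{lemma}\label{loc}
If $h\to0$, $nh\to\infty$ and $\phi$ is bounded and integrable, then
\[
D_n=\frac1{nh}\sum_{i<n}\phi(X_i)\longrightarrow L(x)\int\phi\qquad\text{in }L^2 .
\]
\end{lemma}
\begin{proof}
The density $p_{s,t}$ of $(B_s,B_t)$ is continuous in all its variables for distinct $s,t>0$. By local nondeterminism \cite{Ber}, it is at most $C(s\wedge t)^{-H_1}|t-s|^{-H_1}$. The term $i=0$ of $D_n$ and the diagonal terms of $\E D_n^2$ are $O(1/(nh))$.

The remaining parts of $\E D_n^2$, $\E D_nL_h$ and $\E L_h^2$ are Riemann sums or integrals, in $(s,t)$, of
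\[
\iint\phi_1(y)\phi_2(z)\,p_{s,t}(x+hy,x+hz)\,dy\,dz,\qquad\phi_1,\phi_2\in\{\phi,\tfrac121_{[-1,1]}\}.
\]
This expression tends to $p_{s,t}(x,x)\int\phi_1\int\phi_2$, locally uniformly in distinct $s,t>0$. The bound on $p_{s,t}$, raised to a power slightly above one, still has bounded sums and integrals, which gives uniform integrability. The three limits are therefore $\iint p_{s,t}(x,x)\,ds\,dt$ multiplied by $(\int\phi)^2$, $\int\phi$ and $1$, respectively. Hence $\E(D_n-L_h\int\phi)^2\to0$.
\end{proof}

We can now remove the covariance hypothesis and the restrictions on $\kappa$ from the theorem of \cite{Ar}.

\begin{prop}\label{nw}
Let $g$ be any generalized Hermite kernel and $r\in\Sigma(\gamma,M)$ with $\gamma\le1$. Let $K\ge0$ satisfy $\int K=1$, with $(1+|y|^\gamma)K(y)$ bounded and integrable. If $h\to0$ and $nh\to\infty$, then
\[
\frac{\sum_iK(X_i)Y_i}{\sum_iK(X_i)}-r(x)=O_{\PP_x}\big(h^\gamma+(nh)^{H-1}\big).
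\]
\end{prop}
\begin{proof}
Let $w_i=K(X_i)/\sum_jK(X_j)$ and $\bar w=\max w_i$. Lemma \ref{loc}, applied to $K$ and $|y|^\gamma K$, gives $\bar w=O_{\PP_x}(1/(nh))$ and $\sum w_i|r(B_{i/n})-r(x)|=O_{\PP_x}(h^\gamma)$. Splitting the sum at $|i-j|=1/\bar w$, we get
\[
\sum_jw_j(1+|i-j|)^{2H-2}\le C\bar w^{2-2H}.
\]
By Proposition \ref{cov}, the variance of $\sum w_i\varepsilon_i$ given $B$ is at most $C\bar w^{2-2H}$.
\end{proof}

For product kernels, no choice of weights takes such an estimator beyond the rate $n^{H-1}$.

\begin{prop}\label{linear}
Let $g$ be a product kernel of order $k\ge1$. There is $c>0$ such that, for every $r$ and all $B$-measurable real weights with $\sum w_i=1$,
\[
\PP_x\Big(\Big|\sum_iw_iY_i-r(x)\Big|\ge cn^{H-1}\Big)\ge\frac1{4\cdot9^k}.
\]
If $k=1$, every estimator $T_n$ satisfies $\sup_{r\in\Sigma(\gamma,M)}\PP_x(|T_n-r(x)|\ge cn^{H-1})\ge1/4$.
\end{prop}
\begin{proof}
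By \eqref{diag}, $\E\zeta_i\zeta_j=\int_i^{i+1}\int_j^{j+1}\Upsilon(|s-t|)\,ds\,dt$, where $\Upsilon=\sum_\pi\prod_l\rho^\mu_{\delta_l\delta_{\pi(l)}}$ and $\pi$ runs over the permutations of $\{1,\dots,k\}$. By Lemma \ref{lrho}, $\Upsilon$ is decreasing and convex on $(0,\infty)$. So $(\Upsilon(|s|)-\Upsilon(n))_+$ is a mixture of the positive definite functions $(t-|s|)_+$. Since $\mu n=\lambda$, \eqref{rho} shows that $\Upsilon(n)$ is a fixed positive multiple of $n^{2H-2}$. Therefore, for some $c_0>0$ and all $w\in\R^n$,
\begin{equation}\label{var}
\operatorname{Var}\Big(\sum w_i\varepsilon_i\Big)\ge c_0^2\,n^{2H-2}\Big(\sum w_i\Big)^2 .
\end{equation}
Given $B$, the error $U$ of the linear estimator is a constant plus an element of the $k$-th chaos. By (A2) and the Paley--Zygmund inequality, $U^2\ge\frac12\E(U^2\mid B)$ with conditional probability at least $9^{-k}/4$. This proves the first claim.

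For $k=1$ the vector $\varepsilon$ is Gaussian. By \eqref{var} it has the law of $\varepsilon'+c_0n^{H-1}\xi{\bf 1}$, with $\xi$ standard normal and independent of $\varepsilon'$. The constant functions $0$ and $c_0n^{H-1}$ thus give laws at total variation distance at most $\TV(\xi,\xi+1)<1/2$. Now use (A5).
\end{proof}

We define our estimator for a product kernel with $k\ge2$. Choose $p=1+2kt$, with $t\ge k$, so large that
\[
pH_1(\gamma\wedge1)>1/2,
\]
and let $\widetilde Y_i$ be given by \eqref{tilde}. Take $h=n^{-1/(2\gamma+1)}$, $K=\frac121_{[-1,1]}$ and ${\bf u}(y)=(1,y,\dots,y^\ell)^\top$. Set
\[
\Gamma_n=\frac1{nh}\sum_{i\le n-m}K(X_i){\bf u}(X_i){\bf u}(X_i)^\top,\qquad
w_i=\frac{K(X_i)}{nh}\,{\bf u}(0)^\top\Gamma_n^{-1}{\bf u}(X_i),
\]
and $\widetilde r_n(x)=\sum_{i\le n-m}w_i\widetilde Y_i$, with $\widetilde r_n(x)=0$ if $\Gamma_n$ is singular. For $\gamma\le1$ this is the Nadaraya--Watson estimator applied to the filtered data. We arrive at the main result.

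\begin{theorem}\label{main}
In the model \eqref{model}, let $g$ be a product kernel of order $k\ge2$. Let $H\in(1/2,1)$, $\lambda\ge0$, $H_1\in(0,1)$, $\gamma,M>0$ and $x\in\R$. Put $a_n=n^{-\gamma/(2\gamma+1)}$. Below, suprema are over $r\in\Sigma(\gamma,M)$ and infima are over all estimators.
\begin{itemize}
\item[(i)] The estimator $\widetilde r_n$, which uses the law of the noise, satisfies
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_r\PP_x\big(|\widetilde r_n(x)-r(x)|\ge ta_n\big)=0 .
\]
\item[(ii)] For every $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\sup_r\PP_x\big(|T_n-r(x)|\ge n^{-\eta}a_n\big)\ge\tfrac12 .
\]
\item[(iii)] If $g$ is the Hermite kernel, then
\[
\lim_{t\to0}\liminf_{n\to\infty}\ \inf_{T_n}\sup_r\PP_x\big(|T_n-r(x)|\ge ta_n\big)\ge\tfrac12 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Note that $h^\gamma=(nh)^{-1/2}=a_n$.

(i) By Lemma \ref{loc}, $\Gamma_n\to L(x)\int K{\bf u}{\bf u}^\top$ in probability; the omitted $m-1$ terms contribute $O(1/(nh))$. The limit is invertible under $\PP_x$. So $\max|w_i|=O_{\PP_x}(1/(nh))$, and only $O_{\PP_x}(nh)$ weights are nonzero. It follows that
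\[
|w|_1=O_{\PP_x}(1),\qquad|w|_2=O_{\PP_x}(a_n).
\]
When $\Gamma_n$ is invertible, $\sum w_i{\bf u}(X_i)={\bf u}(0)$. Taylor's formula then gives
\[
\Big|\sum w_ir(B_{i/n})-r(x)\Big|\le Mh^\gamma|w|_1 .
\]

Now condition on $B$ and put $\theta_i=r(B_{i/n})$. The increments of $\theta$ are bounded by
\[
\Delta=M\max_i|B_{(i+1)/n}-B_{i/n}|^{\gamma\wedge1}.
\]
The maximal increment of $B$ is $O_{\PP}(n^{-H_1}\sqrt{\log n})$, so $\Delta^p=o_{\PP}(n^{-1/2})$ by the choice of $p$. On $\{\Delta\le1\}$, Proposition \ref{filter} bounds the conditional $L^2$ norm of $\sum w_i(\widetilde Y_i-\theta_i)$ by
\[
C\big(|w|_2+\Delta^p|w|_1\big)=O_{\PP_x}(a_n).
\]
None of these bounds depends on $r$, and Chebyshev's inequality completes the proof of (i).

(ii) and (iii). Take a smooth, compactly supported $\phi$ with $\phi(0)>0$, small enough that $h^\gamma\phi((\cdot-x)/h)\in\Sigma(\gamma,M)$ for all $h\le1$. For $0<\vartheta\le1$, compare $r_0=0$ with $r_1=\vartheta h^\gamma\phi((\cdot-x)/h)$. Given $B$, the two laws of the data are those of $\varepsilon$ and $\varepsilon+v$, where $v_i=r_1(B_{i/n})$. We have
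\[
|v|_2^2=\vartheta^2\,\frac1{nh}\sum_i\phi(X_i)^2,
\]
so Lemma \ref{loc} gives $\E_x|v|_2\le C\vartheta$. Here $\E_x$ is the expectation under $\PP_x$. By (A5), every estimator satisfies
\[
\max_{r\in\{r_0,r_1\}}\PP_x\big(|T_n-r(x)|\ge\tfrac12\vartheta\phi(0)a_n\big)\ge\tfrac12\big(1-\E_x\TV(\varepsilon,\varepsilon+v)\big),
\]
where the distance is computed given $B$. For (ii), take $\vartheta=2n^{-\eta}/\phi(0)$ and apply Proposition \ref{shift2} with $\eta/2$. For (iii), take $\vartheta=2t/\phi(0)$ and apply Proposition \ref{shift1}.
\end{proof}

\begin{remark}
The coefficients $c_l$ do not depend on $n$ or $\lambda$. The tempering enters \eqref{tilde} only through the two numbers $\sigma_n$ and $Q_n(0)$. The filter is very long, however, and we make no claim about its performance in small samples. We also leave three questions open: adaptation to unknown parameters, the removal of the factor $n^{-\eta}$ in (ii) for unequal exponents, and the optimal rate for kernels that are not products. For such kernels we prove only Propositions \ref{cov} and \ref{nw}.
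\end{remark}

\section{Appendix: Some tools from Gaussian analysis and statistics}

We collect the published results used above.

\begin{itemize}
\item[(A1)] \emph{Diagram formula} \cite[Chapter 7]{PT}. The expectation of a product of multiple Wiener--It\^o integrals is a sum over all pairings of their variables in which no two variables of the same integral are paired. Each term is the integral of the product of the kernels, with paired variables identified.

\item[(A2)] \emph{Hypercontractivity} \cite[Theorem 5.10]{Jan}. If $U$ belongs to the sum of the Wiener chaoses of orders at most $k$, then $\|U\|_4\le3^{k/2}\|U\|_2$.

\item[(A3)] \emph{Van der Corput's estimate} \cite[Chapter VIII, \S1.2]{St}. If $\xi$ is standard normal and $F$ is a real polynomial of degree $k\ge2$ with leading coefficient of modulus at least one, then $|\E e^{\mathrm itF(\xi)}|\le C_k|t|^{-1/k}$.

\item[(A4)] \emph{Distance between laws of polynomials} \cite{Kos}. If $F$ and $G$ are polynomials of degree $k\ge2$ in a standard Gaussian vector, then
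\[
(\operatorname{Var}G)^{1/(2k)}\,\TV(F,G)\le C_k\|F-G\|_2^{1/k}.
\]

\item[(A5)] \emph{Le Cam's two-point bound} \cite[Chapter 2]{Tsy}. For laws $\PP_0,\PP_1$, numbers $t_0,t_1$ and any statistic $T$,
\[
\max_{j=0,1}\PP_j\big(|T-t_j|\ge\tfrac12|t_1-t_0|\big)\ge\tfrac12\big(1-\TV(\PP_0,\PP_1)\big).
\]
\end{itemize}

\end{document}
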